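# Information Planning without Observation Branching: Linear Sensors, Log-Concave Priors and General Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning with an entropy reward is expensive because the planner branches on observations and evaluates an entropy in every branch. Branching is known to be unnecessary in linear-Gaussian models. We show that, up to a universal factor, it is unnecessary in a much larger class. We consider information gain with linear sensors whose additive noise is independent of the state and across steps. The noise may have any density of finite variance and entropy, so beliefs may become highly multimodal. For a Gaussian prior, we prove that the best open-loop plan gains at least one third as much information as the best closed-loop policy, and that no fraction above one half can be guaranteed. For every log-concave prior, a plan computed from the prior covariance and the sensor models gains a universal fraction of the closed-loop optimum. This second result uses two recent inequalities of Letwin. No constant depends on the dimensions, the horizon or the noise.

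## 1 Introduction

An agent that gathers information must choose its measurements before it knows their outcomes. The usual model is a partially observable Markov decision process (POMDP) whose reward depends on the entropy of the belief. Online solvers build a tree that branches on actions and on observations, and they estimate an entropy at each posterior node.

Barenboim and Indelman [2022] reduce this cost by letting $K$ sibling observations share one entropy evaluation. The expected entropy changes by at most $\log K$, and its sum over a horizon $\mathcal T$ by at most $\mathcal T\log K$. Their bound holds for every model. However, it grows with the cluster size and the horizon, and all observation branches remain in the tree. This leaves two questions. Can all observation sequences that follow an action sequence share one evaluation? And how much is lost if the plan ignores these observations altogether?

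For a Gaussian prior and linear sensors with Gaussian noise, nothing is lost. The posterior covariance does not depend on the observed values, so an open-loop plan is optimal [Meier et al., 1967; Atanasov et al., 2014]. This separation principle fails for sensors with outliers or ambiguous returns, which are a main reason to use nonparametric beliefs.

Several lines of work give partial substitutes. Kong and Indelman [2026] and Laouar et al. [2026] omit observation branches under conditions that are checked on the instance. Williams et al. [2007] compare greedy plans with the best open-loop plan. Chen et al. [2015] compare an adaptive greedy policy with the closed-loop optimum, with a factor that depends on the noise and the number of hypotheses. Hamidi and Bayati [2021] allow general priors and noise, and bound the cumulative posterior variance by a quantity that does not reflect which measurements are available. Constant adaptivity gaps are known for submodular functions of independent outcomes [Gupta et al., 2017; Bradac et al., 2019], but observations of a common state are dependent. For a single measurement, Zamir and Erez [2004] show that a Gaussian input loses at most half a bit per dimension in any additive noise. That bound says little when the gain is small compared with the dimension.

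In this paper we answer both questions for linear sensors with additive noise, under the assumptions of Section 2.1. Our abstraction replaces the prior by a Gaussian with the same covariance, keeps the noise distributions, and evaluates each action sequence once.

Our contributions are as follows. First, we prove an inequality that compares any policy with an open-loop replay of its actions. It places the worst-case adaptivity gap for Gaussian priors between 2 and 3. Second, we show that the abstraction changes the gain of an open-loop plan by at most a universal factor, for every log-concave prior. Third, we bound the gain of every closed-loop policy by a universal multiple of its abstract value. Last, we obtain planners without observation nodes that compete with the closed-loop optimum. To our knowledge, these are the first such guarantees that are uniform over the noise distribution. The paper is theoretical, and the constants for log-concave priors are large.

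## 2 Preliminaries

### 2.1 POMDP Formulation

The hidden vector $X\in\mathbb R^n$ has a prior density $b_0$ with covariance $\Sigma$. The action set $\mathcal A$ is finite. An arbitrary nonempty subset of $\mathcal A^{\mathcal T}$ specifies the admissible action sequences, and may encode motion or budget constraints.

Each prefix $a_{1:t}$ determines a *sensor*, that is, a matrix $M_t$ and a noise density. The agent observes

$$o_t=M_tX+\xi_t .$$

Given $a_{1:t}$, the noise $\xi_t$ is independent of $X$ and of the past. It may have any dimension and dependent coordinates. We assume only that it has finite second moments and finite differential entropy. These assumptions hold throughout the paper.

A policy $\pi$, possibly randomized, chooses $a_t$ from the history $H_{t-1}=(a_1,o_1,\dots,a_{t-1},o_{t-1})$. Let $b_t$ be the posterior of $X$, and let $\mathcal H$ denote differential entropy in nats. The value of $\pi$ is its information gain,

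$$V^\pi=\mathcal H(b_0)-\mathbb E\,\mathcal H(b_{\mathcal T})=I(X;H_{\mathcal T}).$$

It is finite under our assumptions. We write $V^*=\sup_\pi V^\pi$, and $V^\alpha$ for the value of a fixed admissible sequence $\alpha$, called an *open-loop plan*.

Our theorems apply to every prefix of the horizon. They therefore also apply to cumulative or discounted sums of the entropy reductions $\mathcal H(b_0)-\mathcal H(b_t)$. For a state with linear dynamics, let $X$ consist of the initial state and all process noises. Then $V^\pi$ is the expected sum of the entropy reductions at the measurement updates.

### 2.2 Log-Concave Beliefs

A density $\mu=e^{-U}$ is *log-concave* if $U$ is convex, with the value $+\infty$ allowed. Examples include truncated Gaussians, Laplace distributions and uniform distributions on convex regions. A density is *isotropic* if it has mean zero and covariance $\mathrm{Id}$. It is *$\Gamma$-strongly log-concave* if $U(x)-\frac12x^\top\Gamma^{-1}x$ is convex. We write $G_\Gamma$ for an independent vector with law $\gamma_\Gamma=\mathcal N(0,\Gamma)$, and $G=G_{\mathrm{Id}}$.

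For a $\Gamma$-strongly log-concave $\mu$ and any $\nu$, with means $m_\mu$ and $m_\nu$,

$$D_{KL}(\nu\|\mu)\le\tfrac12\mathbb E_\nu\big|\Gamma^{1/2}\nabla\log(\nu/\mu)\big|^2, \tag{1}$$

$$\big|\Gamma^{-1/2}(m_\nu-m_\mu)\big|^2\le2D_{KL}(\nu\|\mu), \tag{2}$$

$$D_{KL}(\nu*\gamma_\Gamma\|\mu*\gamma_\Gamma)\le\tfrac12D_{KL}(\nu\|\mu). \tag{3}$$

Here (1) is the logarithmic Sobolev inequality, and (2) follows from Talagrand's inequality [Bakry et al., 2014]. For (3), note that $\mu*\gamma_{r\Gamma}$ satisfies (1) with $(1+r)\Gamma$. Along the heat flow, the divergence $d(r)$ thus obeys $d'(r)\le-d(r)/(1+r)$.

We use two results from the preprint of Letwin [2026]. Let $X$ be isotropic and log-concave. Theorem 1.2 there states that, for every symmetric $N$,

$$\operatorname{Var}(X^\top NX)\le8\operatorname{tr}N^2. \tag{4}$$

Theorem 2.5 there concerns the symmetric Stein kernel $S$ of Fathi [2019], which satisfies $\mathbb E[X\cdot\nabla f(X)]=\mathbb E\operatorname{tr}(S(X)\nabla^2f(X))$. It states that $\mathbb E\operatorname{tr}(NSNS)\le2\operatorname{tr}N^2$. By Cauchy–Schwarz, for $N\succ0$ and smooth $f$ with polynomially bounded derivatives,

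$$\big(\mathbb E[X\cdot\nabla f(X)]\big)^2\le2\operatorname{tr}(N^2)\;\mathbb E\operatorname{tr}\big[(N^{-1}\nabla^2f(X))^2\big]. \tag{5}$$

The kernel bound is stated for a dense class of regular, compactly supported densities. Inequality (5) passes to the limit, since weak convergence of isotropic log-concave laws implies convergence of all moments.

## 3 Expected Reward Abstraction

In this section we define the abstraction and bound the value function. We begin with Gaussian priors, where the argument is elementary, and then turn to log-concave priors.

**Definition 1 (Abstract value).** For a sensor $(M,\xi)$ and $\Gamma\succeq0$, let

$$g(\Gamma)=\mathcal H(MG_\Gamma+\xi)-\mathcal H(\xi).$$

For an action sequence $\alpha$, let $g_\alpha$ be this function for the sensor obtained by stacking the $\mathcal T$ sensors of $\alpha$. The abstract values of a sequence and of a policy are

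$$\bar V(\alpha)=g_\alpha(\Sigma),\qquad \bar V^\pi=\mathbb E\,\bar V(a_{1:\mathcal T}).$$

The expectation is over the actions that $\pi$ takes in the original model.

All observation sequences that follow $\alpha$ share the number $\bar V(\alpha)$. Since $\bar V^\pi\le\max_\alpha\bar V(\alpha)$, feedback has no value in the abstract problem.

To compare the two problems, we introduce a *twin*. It is a Gaussian vector $\tilde X$, independent of $X$, that is measured by the same sensors with fresh noise:

$$\tilde o_t=M_t\tilde X+\tilde\xi_t.$$

The policy never sees these observations. Let $F_t=(H_t,\tilde o_{1:t})$ and $\tilde V=I(\tilde X;F_{\mathcal T})$. The twin is independent of $H_{\mathcal T}$, so if its covariance is $\Gamma$, then

$$\tilde V=I(\tilde X;\tilde o_{1:\mathcal T}\mid H_{\mathcal T})=\mathbb E\,g_{a_{1:\mathcal T}}(\Gamma). \tag{6}$$

Our key lemma says that the two gains differ by at most the information gained about the difference of the two states.

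**Lemma 1.** For every prior and every policy,

$$|V^\pi-\tilde V|\le I(X-\tilde X;F_{\mathcal T}).$$

*Proof.* See Appendix A.1.

Replaying a policy's actions on an independent copy is the method of Gupta et al. [2017] and Bradac et al. [2019]. Conditioning on a difference of independent variables is familiar from entropic sumset arguments, such as those of Gowers et al. [2025].

### 3.1 Gaussian Prior

With a Gaussian prior, $\bar V(\alpha)=V^\alpha$. The posteriors need not be Gaussian or unimodal, and their entropies depend on the observations.

**Theorem 1.** If $b_0$ is Gaussian, then every policy satisfies

$$\tfrac13\bar V^\pi\le V^\pi\le3\bar V^\pi .$$

In particular, $V^*\le3\max_\alpha V^\alpha$.

*Proof.* See Appendix A.2.

This theorem does not use (4) or (5). Section 5.1 shows that the factor 3 in its last statement cannot be replaced by a number below 2.

### 3.2 Log-Concave Prior

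For a non-Gaussian prior, the abstraction changes even the expected reward of a single measurement. We first bound this change.

**Theorem 2.** Let $X$ have a log-concave density with covariance $\Sigma$. For every matrix $M$ and every independent noise $\xi$ with finite second moments and finite differential entropy,

$$\tfrac1{52}\,g(\Sigma)\le I(X;MX+\xi)\le7\,g(\Sigma).$$

Consequently, $\bar V(\alpha)/52\le V^\alpha\le7\bar V(\alpha)$ for every open-loop plan.

*Proof.* See Appendix A.5.

Thus the covariance of a log-concave input determines its mutual information in every such channel, up to a universal factor. We now state our main result, which allows feedback.

**Theorem 3.** If $b_0$ is log-concave, then every policy satisfies

$$V^\pi\le1140\,\bar V^\pi .$$

*Proof.* See Appendix A.6.

The obstacle is that (3) fails for priors with exponential tails, so Lemma 1 cannot be applied directly. We condition on an auxiliary measurement that makes the prior strongly log-concave, and show that a fixed fraction of the policy's gain survives. The conditioned prior has a random shape, which is correlated with the policy's actions. An exponential moment bound limits the effect of this correlation.

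**Corollary 3.1.** Let $b_0$ be log-concave, and let $\bar\alpha$ maximize $\bar V$ over the admissible sequences. Then

$$\tfrac1{52}\bar V(\bar\alpha)\le V^{\bar\alpha}\le V^*\le1140\,\bar V(\bar\alpha).$$

In particular, $V^*\le6\cdot10^4\,V^{\bar\alpha}$.

*Proof.* Combine Theorems 2 and 3 with $\bar V^\pi\le\bar V(\bar\alpha)$. ∎

## 4 Algorithms

### 4.1 Search over Action Sequences

Any search method for deterministic problems can be applied to $\bar V$. Its tree contains only action nodes, and it needs no information about the prior beyond $\Sigma$. Suppose the search attains a fraction $\rho$ of $\max_\alpha\bar V(\alpha)$. Its plan then gains at least $\rho V^*/3$ under a Gaussian prior, and at least $\rho V^*/(6\cdot10^4)$ under a log-concave prior.

### 4.2 Greedy Planning

Suppose that every sequence is admissible and that the sensor at step $t$ depends only on $t$ and $a_t$. For $t=1,\dots,\mathcal T$, choose

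$$a_t\in\arg\max_{a\in\mathcal A}\bar V(a_1,\dots,a_{t-1},a),$$

where $\bar V$ is defined on prefixes as in Definition 1.

**Proposition 1.** In this setting, the greedy plan uses $\mathcal T|\mathcal A|$ evaluations of $\bar V$. It gains at least $V^*/6$ if $b_0$ is Gaussian, and at least $V^*/(1.2\cdot10^5)$ if $b_0$ is log-concave.

*Proof.* See Appendix A.7.

Each evaluation is an open-loop mutual information under a Gaussian prior. Its numerical cost depends on the noise, and we do not bound that cost.

## 5 Examples

Three examples show the limits of the results.

### 5.1 Feedback Can Double the Gain

We adapt a construction of Bradac et al. [2019]. Let $X$ be standard Gaussian in $\mathbb R^{\mathcal T}$, fix $\epsilon\in(0,1)$, and put $q=1-\epsilon$. Step 1 reads $X_1$. Step $t$ either reads the same coordinate as step $t-1$ or switches to $X_t$.

With probability $\epsilon$, a reading of $X_l$ is *precise* and has Gaussian noise of variance $\exp(-2Lq^{l-1})$. Otherwise its noise is standard Gaussian. A second coordinate of the observation is pure noise. It is uniform on $[0,1]$ for a precise reading and on $[1,2]$ otherwise, so it reveals the type of the reading.

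As $L\to\infty$, the value divided by $L$ tends to the expected sum of $q^{l-1}$ over the coordinates that receive a precise reading. An open-loop plan that reads $X_l$ in steps $l,\dots,l'-1$ earns $q^{l-1}-q^{l'-1}$ from it. Its total is therefore at most 1.

A policy that switches after each precise reading visits each coordinate $l\ge2$ with probability $\epsilon$. As $\mathcal T\to\infty$, it earns $1+\epsilon\sum_{l\ge2}q^{l-1}=2-\epsilon$.

### 5.2 The Noise Distribution Must Be Kept

Let $X\sim\mathcal N(0,\sigma^2)$ with $\sigma\le\frac12$. One sensor adds noise uniform on $[0,1]$. Its output density $p$ is at most 1 everywhere and lies in $[0.13,0.5]$ on $[-\sigma,0]$. Its gain is therefore $-\int p\log p\ge\sigma/4$.

A second sensor adds Gaussian noise of variance $1/24$ and gains at most $12\sigma^2$. A planner that matches noise variances, as a Kalman filter does, prefers the second sensor. It loses an unbounded factor as $\sigma\to0$.

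### 5.3 The Prior Cannot Be Arbitrary

Let $k$ be uniform on $\{1,\dots,K\}$. Given $k$, the coordinates $X_0,\dots,X_K$ are independent. Here $X_0$ is uniform on $[3k,3k+1]$, $X_k\sim\mathcal N(0,v)$, and the others are standard Gaussian. Each of two steps reads one coordinate with noise uniform on $[0,1]$.

Reading $X_0$ reveals $k$, and reading $X_k$ next gains at least $\frac12\log v$. An open-loop plan gains at most $\log K+\frac1K\log v+O(1)$. As $v\to\infty$, the limiting ratio is at least $K/2$.

## 6 Conclusions

We studied the coarsest observation abstraction, in which an action sequence receives one reward evaluation. For linear sensors with independent additive noise and a log-concave prior, it determines the optimal information gain up to a universal factor. It also yields an open-loop plan with a constant-factor guarantee. The results do not give identical action selection. They do not cover state-dependent rewards, state-dependent noise, or information about only part of $X$. The exact worst-case gap for Gaussian priors, which lies between 2 and 3, remains open.

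## Appendix A: Proofs

The values $V^\pi$ and $\bar V^\pi$ are invariant under invertible affine changes of $X$, with the corresponding changes of the sensors. We may therefore take the prior to be isotropic when convenient.

### A.1 Lemma 1

Put $D=X-\tilde X$ and $F_t^-=(F_{t-1},a_t)$. By Bayes' rule, $X$ and $\tilde X$ are independent given $F_t^-$, and also given $F_t$. The conditional law of $X$ is its ordinary posterior. The chain rule gives

$$V^\pi=\sum_tI(X;o_t\mid F_t^-),\qquad \tilde V=\sum_tI(\tilde X;\tilde o_t\mid F_t^-).$$

Condition on $F_t^-$ and omit it from the notation. Since $o_t$ is independent of $D$ given $X$, and $\tilde o_t$ is independent of $D$ given $\tilde X$,

$$I(X;o_t)=I(D;o_t)+I(X;o_t\mid D),$$

$$I(\tilde X;\tilde o_t)=I(D;\tilde o_t)+I(\tilde X;\tilde o_t\mid D).$$

The last terms of these two lines are equal. Indeed,

$$(X,o_t)=(\tilde X,\,M_t\tilde X+\xi_t)+(D,\,M_tD),$$

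and $\xi_t,\tilde\xi_t$ have the same law and are independent of $(X,\tilde X)$. Subtracting,

$$\big|I(X;o_t)-I(\tilde X;\tilde o_t)\big|=\big|I(D;o_t)-I(D;\tilde o_t)\big|\le I(D;o_t,\tilde o_t).$$

Average over $F_t^-$ and sum over $t$. By the chain rule, the right side sums to $I(D;F_{\mathcal T})$. ∎

### A.2 Theorem 1

Let $\tilde X$ have the same Gaussian law as $X$, so that $\tilde V=\bar V^\pi$ by (6). The two vectors are independent given $F_{\mathcal T}$, and the entropy power inequality gives

$$\mathcal H(D/\sqrt2\mid F_{\mathcal T})\ge\tfrac12\mathcal H(X\mid F_{\mathcal T})+\tfrac12\mathcal H(\tilde X\mid F_{\mathcal T}).$$

Without conditioning, the same relation holds with equality. Hence $I(D;F_{\mathcal T})\le\frac12(V^\pi+\bar V^\pi)$. Lemma 1 now yields

$$|V^\pi-\bar V^\pi|\le\tfrac12(V^\pi+\bar V^\pi),$$

which is the claim. ∎

We will also need the following variant.

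**Lemma 2.** If $b_0$ is $\Gamma$-strongly log-concave, then every policy satisfies $V^\pi\le4\,\mathbb E\,g_{a_{1:\mathcal T}}(\Gamma)$.

*Proof.* Take $\tilde X\sim\gamma_\Gamma$. Applying (3) to $\nu=b_{\mathcal T}$ and averaging gives $I(D;H_{\mathcal T})\le V^\pi/2$. Also,

$$I(D;\tilde o_{1:\mathcal T}\mid H_{\mathcal T})\le I(X,\tilde X;\tilde o_{1:\mathcal T}\mid H_{\mathcal T})=\tilde V.$$

By Lemma 1, $V^\pi\le2\tilde V+V^\pi/2$. Now use (6). ∎

### A.3 Properties of the Abstract Reward

Call a noise *smooth* if it has the form $\xi_0+\epsilon G$ with $\epsilon>0$. If $W$ has finite second moments and finite entropy, then $\mathcal H(W+\epsilon G)\to\mathcal H(W)$ as $\epsilon\to0$. Thus $g(\Gamma)$ and $I(X;MX+\xi)$ are limits of their values for smooth noise.

For smooth noise, let $\mathcal J$ denote the Fisher information matrix and put

$$J(\Gamma)=M^\top\mathcal J(\xi+MG_\Gamma)M.$$

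We use de Bruijn's identity and the matrix Fisher information inequality [Zamir, 1998]:

$$g(\Gamma+\Gamma')-g(\Gamma)=\tfrac12\int_0^1\operatorname{tr}\big(\Gamma'J(\Gamma+r\Gamma')\big)\,dr, \tag{7}$$

$$\mathcal J(W+G_Q)\preceq\big(\mathcal J(W)^{-1}+Q\big)^{-1}. \tag{8}$$

In particular, $g$ is nondecreasing and $J(\cdot)$ is nonincreasing in the semidefinite order.

**Lemma 3.**

(a) For every sensor there is a matrix $J\succeq0$ with $\operatorname{tr}J\le2g(\mathrm{Id})$ such that

$$g(\Gamma)\le g(\mathrm{Id})+\tfrac12\log\det(\mathrm{Id}+J\Gamma)\qquad\text{for all }\Gamma\succeq0.$$

For smooth noise, one may take $J=J(\mathrm{Id})$.

(b) Let the noise be smooth, and let $\Phi$ be a random matrix with $0\preceq\Phi\preceq\mathrm{Id}$ and $\mathbb E\Phi\succeq c\,\mathrm{Id}$. Then $\mathbb E\,g(\Phi)\ge c\,g(\mathrm{Id})$.

*Proof.* (a) Suppose first that the noise is smooth. By (7) and monotonicity, $g(\mathrm{Id})\ge\frac12\operatorname{tr}J(\mathrm{Id})$.Put $W=\xi+MG$ and $Q=M\Gamma M^\top$. By (7) and (8),

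$$g(\mathrm{Id}+\Gamma)-g(\mathrm{Id})\le\tfrac12\int_0^1\operatorname{tr}\big[Q(\mathcal J(W)^{-1}+rQ)^{-1}\big]dr=\tfrac12\log\det\big(\mathrm{Id}+J(\mathrm{Id})\Gamma\big).$$

Since $g(\Gamma)\le g(\mathrm{Id}+\Gamma)$, the claim follows. For general noise, the matrices of the smooth approximations have bounded trace. Take a convergent subsequence.

(b) By (7), and since $r\Phi\preceq r\,\mathrm{Id}$,

$$g(\Phi)=\tfrac12\int_0^1\operatorname{tr}\big(\Phi J(r\Phi)\big)dr\ge\tfrac12\int_0^1\operatorname{tr}\big(\Phi J(r\,\mathrm{Id})\big)dr.$$

Take expectations and use (7) again. ∎

### A.4 An Auxiliary Measurement

Let $X$ have an isotropic log-concave density $\mu$. We use the stochastic localization of Eldan [2013], viewed as a measurement process as in El Alaoui and Montanari [2022]. With an independent Brownian motion $B$, it is given by

$$dZ_s=A_s^{-1/2}(X-m_s)\,ds+dB_s. \tag{9}$$

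Here $m_s$ and $A_s$ are the mean and covariance of the conditional law $\mu_s$ of $X$ given $\mathcal Z_s=(Z_r)_{r\le s}$.

The process has the following standard properties. It exists for all $s\ge0$, and $Z$ is a Brownian motion in its own filtration. Moreover,

$$\mu_s(x)\propto\mu(x)\exp\big(\theta_s\cdot x-\tfrac12x^\top\Lambda_sx\big),\qquad \Lambda_s=\int_0^sA_r^{-1}dr,$$

for an adapted vector $\theta_s$. Thus $\mu_s$ is $\Lambda_s^{-1}$-strongly log-concave for $s>0$. Finally, $\mathbb EA_s=e^{-s}\mathrm{Id}$ and

$$dm_s=A_s^{1/2}dZ_s,\qquad dA_s=-A_s\,ds+\sum_kA_s^{1/2}T_kA_s^{1/2}\,dZ_{s,k}, \tag{10}$$

where $T_k=\mathbb E_{\mu_s}[\hat X_k\hat X\hat X^\top]$ and $\hat X=A_s^{-1/2}(X-m_s)$.

Bessel's inequality and (4) give, for symmetric $N$,

$$\sum_k\big(\operatorname{tr}(NT_k)\big)^2\le8\operatorname{tr}N^2. \tag{11}$$

By duality, $\|\sum_kw_kT_k\|_{HS}^2\le8|w|^2$. The third-moment tensor is symmetric, so the left side equals $\sum_k|T_kw|^2$. Hence

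$$\sum_kT_k^2\preceq8\,\mathrm{Id}. \tag{12}$$

**Lemma 4.**

(a) The matrix $\Phi_s=A_s(\mathrm{Id}+A_s)^{-1}$ satisfies $\mathbb E\Phi_s\succeq(\frac12-\frac94s)\mathrm{Id}$.

(b) For deterministic $J\succeq0$, $\tau>0$ and $0\le s\le\tau$,

$$\mathbb E\exp\Big(\frac{\log\det(\mathrm{Id}+JA_s)}{8\tau}\Big)\le\exp\Big(\frac{\operatorname{tr}J}{4\tau}\Big).$$

*Proof.* (a) Put $R=(\mathrm{Id}+A)^{-1}$, so that $\Phi=\mathrm{Id}-R$. By Itô's formula and (10), the drift of $\Phi$ is

$$-RAR-RA^{1/2}\Big(\sum_kT_k\Phi T_k\Big)A^{1/2}R.$$

We have $0\preceq\Phi\preceq\mathrm{Id}$ and $RAR\preceq\frac14\mathrm{Id}$. By (12), the drift lies between $-\frac94\mathrm{Id}$ and $0$. The local martingale part is then bounded on bounded time intervals, so it has mean zero. Since $\Phi_0=\frac12\mathrm{Id}$, the claim follows.

(b) Put $P=A^{1/2}JA^{1/2}$, $L=\log\det(\mathrm{Id}+P)\ge0$ and $N=P(\mathrm{Id}+P)^{-1}$. Itô's formula gives

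$$dL=\sum_k\operatorname{tr}(NT_k)\,dZ_k-\Big(\operatorname{tr}N+\tfrac12\sum_k\operatorname{tr}(NT_kNT_k)\Big)ds.$$

The drift is nonpositive. By (11) and the inequality $(x/(1+x))^2\le\log(1+x)$ for $x\ge0$, the quadratic variation grows at rate at most $8L$.

The function $\lambda_s=1/(4(\tau+s))$ satisfies $\lambda_s'=-4\lambda_s^2$. Therefore $e^{\lambda_sL_s}$ is a nonnegative local supermartingale, and $\mathbb Ee^{\lambda_sL_s}\le e^{\lambda_0L_0}$. Now use $\lambda_s\ge1/(8\tau)$ and $L_0\le\operatorname{tr}J$. ∎

The next lemma shows that the auxiliary measurement preserves a fixed fraction of the information in any other observation. Chen and Eldan [2022] call such a property approximate conservation of entropy. The martingale step is analogous to one in Lehec's [2013] proof of the logarithmic Sobolev inequality.

**Lemma 5.** Let $Y$ be a random variable such that $B$ is independent of $(X,Y)$. Put $\Delta_s=\mathbb E[X\mid\mathcal Z_s,Y]-m_s$. For every $\tau>0$,

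$$I(X;Y)=I(\mathcal Z_\tau;Y)+I(X;Y\mid\mathcal Z_\tau), \tag{13}$$

$$I(\mathcal Z_\tau;Y)=\tfrac12\int_0^\tau\mathbb E\big|A_s^{-1/2}\Delta_s\big|^2ds\le e^{2\tau}I(X;Y\mid\mathcal Z_\tau). \tag{14}$$

*Proof.* The variables $Y$ and $\mathcal Z_\tau$ are independent given $X$. This gives (13), and also

$$I(\mathcal Z_\tau;Y)=I(X;\mathcal Z_\tau)-I(X;\mathcal Z_\tau\mid Y).$$

In a white Gaussian channel with feedback and finite signal energy, mutual information equals half the integrated causal mean-square error of the signal [Kadota et al., 1971]. The signal in (9) has expected energy $n\tau$. Apply this formula with and without conditioning on $Y$, and subtract. Orthogonality of conditional expectations gives the equality in (14).

By (9) and (10),

$$d\big(e^s(X-m_s)\big)=-e^sA_s^{1/2}dB_s.$$

This is a square-integrable martingale in the filtration generated by $X$, $Y$ and $B$. Consequently, for $s\le\tau$,

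$$\mathbb E[\Delta_\tau\mid\mathcal Z_s,Y]=e^{-(\tau-s)}\Delta_s.$$

Since $A_s$ is determined by $\mathcal Z_s$, Jensen's inequality yields

$$\mathbb E\big|A_s^{-1/2}\Delta_s\big|^2\le e^{2\tau}\,\mathbb E\big[\Delta_\tau^\top A_s^{-1}\Delta_\tau\big].$$

Integrating over $s$ gives $I(\mathcal Z_\tau;Y)\le\frac12e^{2\tau}\mathbb E[\Delta_\tau^\top\Lambda_\tau\Delta_\tau]$.

Finally, apply (2) to $\mu_\tau$ and the law of $X$ given $(\mathcal Z_\tau,Y)$. This gives $\frac12\mathbb E[\Delta_\tau^\top\Lambda_\tau\Delta_\tau]\le I(X;Y\mid\mathcal Z_\tau)$. ∎

### A.5 Theorem 2

We first bound the abstract reward in terms of the true gain and the movement of the posterior mean.

**Lemma 6.** Let $X$ have a log-concave density with mean $m$ and covariance $A$. Let $Y=MX+\xi$ with independent smooth noise. Then

$$g(A)\le\mathbb E\big|A^{-1/2}(\mathbb E[X\mid Y]-m)\big|^2+4I(X;Y).$$

*Proof.* We may assume that $X$ is isotropic. Put $\beta=\mathbb E|\mathbb E[X\mid Y]|^2$.

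For $r\in[0,1]$, let $W=\xi+\sqrt r\,MG$ and $Y_r=MX+W$, with densities $e^{-U_0}$ and $e^{-U_1}$. Define

$$u=M^\top\nabla U_0(W),\qquad v(y)=M^\top\nabla U_1(y).$$

The convolution identity for scores gives $v(Y_r)=\mathbb E[u\mid Y_r]$. Set

$$J=\mathbb E[uu^\top],\qquad j_r=\operatorname{tr}J,\qquad e_r=\mathbb E|u-v(Y_r)|^2=j_r-\mathbb E|v(Y_r)|^2.$$

De Bruijn's identity, applied to $W$ and to $Y_r$, gives

$$\int_0^1j_r\,dr=2g(\mathrm{Id}),\qquad \int_0^1e_r\,dr=2\big(I(X;Y_0)-I(X;Y_1)\big)\le2I(X;Y). \tag{15}$$

Fix $r$ and consider

$$f(x)=\mathbb E\,U_1(W+Mx)-\tfrac12x^\top Jx.$$

The score of a Gaussian convolution with a finite first moment grows at most linearly [Polyanskiy and Wu, 2016]. Also, $W$ has finite second moments and a nondegenerate Gaussian component. Hence $f$ is smooth with polynomially bounded derivatives. Integration by parts in $W$ gives

$$\nabla f(x)=\mathbb E\,v(W+Mx)-Jx,\qquad \nabla^2f(x)=\mathbb E\big[(v(W+Mx)-u)\,u^\top\big].$$

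Let $N=(J+\delta\,\mathrm{Id})^{1/2}$ with $\delta>0$. The second-moment matrix of $N^{-1}u$ is at most $\mathrm{Id}$. By Cauchy–Schwarz, and then Bessel's inequality in each row,

$$\operatorname{tr}\big[(N^{-1}\nabla^2f(x))^2\big]\le\big\|\nabla^2f(x)N^{-1}\big\|_{HS}^2\le\mathbb E|v(W+Mx)-u|^2.$$

Averaging the right side over $x=X$ gives $e_r$. Apply (5) and let $\delta\to0$:

$$\big|\mathbb E[X\cdot v(Y_r)]-j_r\big|\le\sqrt{2j_re_r}.$$

On the other hand, $Y_r$ is obtained from $Y$ by adding independent noise. Hence

$$\mathbb E[X\cdot v(Y_r)]=\mathbb E\big[\mathbb E[X\mid Y]\cdot v(Y_r)\big]\le\sqrt{\beta j_r}.$$

The last two displays give $\sqrt{j_r}\le\sqrt\beta+\sqrt{2e_r}$, so $j_r\le2\beta+4e_r$. Integrate over $r$ and use (15). ∎

We now prove the theorem. By A.3, we may assume that the noise is smooth. Take $X$ isotropic, and put $Y=MX+\xi$ and $\iota=I(X;Y)$.

*Lower bound.* Apply Lemma 6 to the prior $\mu_s$ and average over $\mathcal Z_s$. By (13), $I(X;Y\mid\mathcal Z_s)\le\iota$. Therefore

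$$\mathbb E\,g(A_s)\le\mathbb E\big|A_s^{-1/2}\Delta_s\big|^2+4\iota.$$

Since $A_s\succeq\Phi_s$, Lemmas 3(b) and 4(a) bound the left side from below by $(\frac12-\frac94s)g(\mathrm{Id})$. Integrate over $[0,\frac29]$ and use (13) and (14):

$$\tfrac1{18}g(\mathrm{Id})\le2I(\mathcal Z_{2/9};Y)+\tfrac89\iota\le\tfrac{26}9\iota.$$

Thus $g(\mathrm{Id})\le52\,\iota$.

*Upper bound.* As in Zamir and Erez [2004], we add an independent Gaussian input. Put $W=\xi+MG$ and $Y'=MX+W$. Then

$$\iota\le\mathcal H(Y')-\mathcal H(\xi)=g(\mathrm{Id})+I(X;Y').$$

Apply (1) to $\mu_1$ and its posterior given $Y'$. The gradient of the log-likelihood is $M^\top$ times the score of $W$, up to sign, and $W$ is independent of $\mathcal Z_1$. Hence

$$I(X;Y'\mid\mathcal Z_1)\le\tfrac12\operatorname{tr}\big(\mathbb E[\Lambda_1^{-1}]\,J(\mathrm{Id})\big).$$

Matrix inversion is operator convex, so $\mathbb E\Lambda_1^{-1}\preceq\int_0^1\mathbb EA_s\,ds=(1-e^{-1})\mathrm{Id}$. By Lemmas 3(a) and 5,

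$$I(X;Y')\le(1+e^2)(1-e^{-1})\,g(\mathrm{Id})\le6\,g(\mathrm{Id}).$$

Thus $\iota\le7g(\mathrm{Id})$. The statement about open-loop plans follows by stacking their sensors. ∎

### A.6 Theorem 3

Take $X$ isotropic. Run the auxiliary measurement (9) with a Brownian motion independent of $(X,H_{\mathcal T})$, and do not reveal it to the policy. Write $\alpha=a_{1:\mathcal T}$ for the random action sequence, and put

$$\tau=\tfrac1{34},\qquad V_\tau=I(X;H_{\mathcal T}\mid\mathcal Z_\tau).$$

Lemma 5 gives $V_\tau\le V^\pi<\infty$ and

$$V^\pi\le(1+e^{2\tau})V_\tau,\qquad I(\mathcal Z_\tau;\alpha)\le e^{2\tau}V_\tau. \tag{16}$$

Given $\mathcal Z_\tau$, the same policy acts on the $\Lambda_\tau^{-1}$-strongly log-concave prior $\mu_\tau$. By Lemma 2,

$$V_\tau\le4\,\mathbb E\,g_\alpha(\Lambda_\tau^{-1}). \tag{17}$$

For each action sequence, let $J_\alpha$ be the matrix of Lemma 3(a) for its stacked sensor. Then $\mathbb E\operatorname{tr}J_\alpha\le2\bar V^\pi$.

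For $J\succeq0$, the map $P\mapsto\log\det(\mathrm{Id}+JP^{-1})$ is convex on positive definite matrices. Indeed, its second derivative in a symmetric direction $Q$ is

$$\operatorname{tr}\big[(P^{-1}Q)^2\big]-\operatorname{tr}\big[((P+J)^{-1}Q)^2\big]\ge0.$$

Since $\Lambda_\tau/\tau$ is the average of $A_s^{-1}$ over $[0,\tau]$, Lemma 3(a) and Jensen's inequality give

$$g_\alpha(\Lambda_\tau^{-1})\le g_\alpha(\mathrm{Id})+\frac1{2\tau}\int_0^\tau L_s(\alpha)\,ds,\qquad L_s(\alpha)=\log\det\big(\mathrm{Id}+\tau^{-1}J_\alpha A_s\big). \tag{18}$$

It remains to control the dependence between $\alpha$ and $A_s$. By Lemma 4(b), applied to $J_\alpha/\tau$, the variable

$$\frac{L_s(\alpha)}{8\tau}-\frac{\operatorname{tr}J_\alpha}{4\tau^2}$$

has exponential moment at most 1 under the product of the laws of $\mathcal Z_\tau$ and $\alpha$. By the Donsker–Varadhan inequality, its mean under their joint law is at most $I(\mathcal Z_\tau;\alpha)$. With (16), this yields

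$$\mathbb E\,L_s(\alpha)\le\frac4\tau\bar V^\pi+8\tau e^{2\tau}V_\tau. \tag{19}$$

Combining (17), (18) and (19),

$$V_\tau\le4\Big(1+\frac2\tau\Big)\bar V^\pi+16\tau e^{2\tau}V_\tau.$$

For $\tau=1/34$ we have $e^{2\tau}<17/16$, so $16\tau e^{2\tau}<\frac12$. Hence $V_\tau\le552\,\bar V^\pi$. By (16),

$$V^\pi\le\tfrac{33}{16}\cdot552\,\bar V^\pi\le1140\,\bar V^\pi.$$

This proves the theorem. ∎

### A.7 Proposition 1

We use the standard greedy argument, as in Williams et al. [2007]. Under the prior $\gamma_\Sigma$, let $o_{1:\mathcal T}$ and $o^*_{1:\mathcal T}$ be the observations of the greedy plan $\alpha$ and of a maximizer $\bar\alpha$ of $\bar V$, with independent noises. All these observations are independent given $X$. Therefore

$$\bar V(\bar\alpha)\le I(X;o_{1:\mathcal T})+\sum_tI(X;o_t^*\mid o_{1:\mathcal T},o^*_{1:t-1})\le\bar V(\alpha)+\sum_tI(X;o_t^*\mid o_{1:t-1}).$$

By the greedy choice, each term of the last sum is at most $I(X;o_t\mid o_{1:t-1})$. Thus $\bar V(\bar\alpha)\le2\bar V(\alpha)$. The guarantees now follow from Theorem 1 for a Gaussian prior, and from Theorems 2 and 3 for a log-concave prior. ∎
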